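\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal E}
\newcommand{\V}{\mathbb V}
\newcommand{\Ch}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{When Is Wasserstein Exponential Smoothing Optimal?\\
Frozen Shapes, Logarithmic Regret and Random-Matrix Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

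\begin{document}
\maketitle

\begin{abstract}
Exponential smoothing is the best possible forecast of a scalar local-level series.
We ask how close Wasserstein exponential smoothing (WES) can come to the best forecast of a distributional series on $\R$.
If WES is exactly optimal, the shape of the observed distributions converges almost surely.
If the shape keeps moving, with innovation variance at least $s^2$ in every unit contrast of $n$ quantile blocks and bounded fourth moments, the cumulative regret of WES is at least $\{(n-1)s^2/2-o(1)\}\log T$, even when the smoothing parameter is updated from the data.
The constant is attained, and every series attaining it converges in law, after rescaling and logarithmic time averaging, to the spectrum of a Gaussian Hermitian matrix.
We also determine the long-run shape of the process under which WES was shown to be consistent.
Under decorrelated innovations it collapses to a point mass almost surely if and only if the initial distribution function satisfies $\int\sqrt{F(1-F)}<\infty$, and under periodic innovations it is rounded to a random lattice.
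As a consequence of freezing, the minimum Wasserstein estimator lies within $o_p(T^{-1}\log T)$ of the estimator that uses only the means.

\vspace{10pt}
\noindent\textbf{Keywords:} Distributional time series; Optimal transport; Forecast regret; Martingales; Gaussian unitary ensemble.
\end{abstract}

\section{Introduction}

A forecasting rule can be understood through the series for which it cannot be improved.
For simple exponential smoothing (ES), the classical result is due to \citet{Muth1960}: ES is optimal for a random walk observed with noise.
More generally, feeding any martingale difference sequence into the ES recursion produces a series whose conditional mean is the ES forecast.
In a vector space, optimality of ES therefore puts no restriction on the innovations.

\citet{Matsubara2026} extend ES to series of probability distributions on $\R$.
Their method, Wasserstein exponential smoothing (WES), averages quantile functions recursively.
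It is motivated by data whose spread, skewness and tails change every day, and it is analyzed under a local-level model, the WES process, for which it is the optimal forecast.

This paper asks Muth's question for WES: can it be optimal for a series whose shape keeps changing, and if not, how close can it come?
Exact optimality makes the distance between any two forecast quantiles a non-negative martingale, and such a martingale converges.
A shape that keeps moving needs a predictable repulsion between its quantiles.
WES does not forecast this repulsion, and we compute the least that the omission can cost.

We make three contributions.
First, we find the smallest regret that WES can have on a series with a moving shape, with its exact constant, and we show that it is attained only by series that asymptotically resemble random-matrix spectra (Theorem~\ref{thm:price}).
No model for the data is assumed.
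Second, we determine the long-run shape of the WES process.
We give a necessary and sufficient tail condition for almost sure collapse (Theorem~\ref{thm:collapse}) and classify the limits under homogeneous innovations (Theorem~\ref{thm:limits}).
Third, we show that under the WES process the minimum Wasserstein estimator makes asymptotically no use of anything but the means of the observations (Theorem~\ref{thm:estimator}).

Section~\ref{sec:background} recalls WES and discusses earlier work.
Section~\ref{sec:setup} defines regret and shape, and Section~\ref{sec:theory} states the results.
Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} discusses scope.
All proofs are in the Supplementary Material.

\section{Background}\label{sec:background}

We first fix notation for the filter and the process, and then place our results in the literature.

\subsection{The WES Filter and the WES Process}

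We identify a distribution with finite second moment with its quantile function, a non-decreasing element of $L^2=L^2((0,1))$.
The distance $W_2$ is then given by the norm $\|\cdot\|$ of $L^2$.
Any non-decreasing version of a quantile function may be used.

The observations $\nu_1,\nu_2,\dots$ have quantile functions $V_t$ with $\E\|V_t\|^2<\infty$.
They are adapted to a filtration $(\F_t)$ with $\F_0$ trivial.
Starting from a fixed $\mu_0$, the \emph{WES filter} forecasts $\nu_{t+1}$ by the distribution $\mu_t$ with quantile function
\begin{equation}\label{eq:filter}
U_t=(1-\theta_t)U_{t-1}+\theta_tV_t .
\end{equation}
We allow $\theta_t$ to be any $\F_{t-1}$-measurable variable in $[\theta_-,1]$, where $\theta_->0$ is fixed.
This covers a constant parameter and a parameter re-estimated on an expanding window.

The \emph{WES process} has $\theta_t\equiv\theta\in(0,1)$ and $V_t=\T_t\circ U_{t-1}$.
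Here $\T_t:\R\to\R$ are jointly measurable random non-decreasing maps, which generate the filtration.
For this process we use the conditions of \citet{Matsubara2026}.

\begin{assumption}[Transport innovations]\label{ass:wes}
The maps $\T_t$ are independent.
For all $t$ and $x$, the displacement $\xi_t(x):=\T_t(x)-x$ satisfies $\E\xi_t(x)=0$, $\E\xi_t(x)^2=\sigma_t^2$ and $\E\xi_t(x)^4\le\kappa$.
Also $T^{-1}\sum_{t\le T}\sigma_t^2\to\bar\sigma^2>0$.
\end{assumption}

\subsection{Related Work}

\citet{Matsubara2026} prove that the WES process has Fr\'echet mean $\mu_0$ at all times and that $\theta$ can be estimated consistently.
\citet{Jiang2026} add trend and seasonality, and prove one-step optimality under conditionally centered innovations.
We study what such centering forces in the long run in the level-only model.

It is known that positivity conflicts with random-walk behavior.
\citet{Grunwald1997} and \citet{Akram2009} show that smoothing models for non-negative scalars can degenerate almost surely.
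\citet{Beare2017} shows that a cointegrated model for densities has no stochastic trend, and \citet{Seo2026} studies the admissibility of linear models under cone constraints.
\citet{Ghodrati2024} remark that iterated transport without contraction can approach mixtures of point masses.
The qualitative obstruction belongs to this literature, and Theorem~\ref{thm:freeze}(i) is a martingale version of it.
Our subject is its exact cost and its exact range.

The WES process is a measure carried by a random monotone flow.
\citet{Zirbel1997} studies the dispersion of mass in isotropic Brownian flows.
\citet{Khanin2021} give a rate at which iterated monotone maps approach coalescing Brownian motions, under spatial homogeneity and mixing.
Theorem~\ref{thm:collapse} is an almost sure integral test and needs neither assumption.
Its integral is familiar from empirical measures \citep{delBarrio1999}.
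The periodic case of Theorem~\ref{thm:limits} is a form of synchronization on the circle \citep{Kleptsyn2004}.

Brownian motions conditioned not to collide are the eigenvalue process of \citet{Dyson1962}; see \citet{Grabiner1999}, and \citet{Konig2002} and \citet{Denisov2010} for random walks.
For Brownian noise, the constant in Theorem~\ref{thm:price} can be read from the non-collision exponent through the logarithmic transformation of \citet{Fleming1978}.
That argument identifies squared drift with relative entropy, which requires Gaussian noise.
Our lower bound and rigidity statement allow the innovation law to depend arbitrarily on the past, with only a lower bound on its covariance and a fourth-moment bound.
The proof borrows occupation measures from ergodic control \citep{Kurtz1998}, and the extremal example is built from the known non-colliding random walk.

\section{Regret and Shape}\label{sec:setup}

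The function $\E[V_t\mid\F_{t-1}]$ is non-decreasing, so it is the best forecast of $\nu_t$ under squared $W_2$ loss.
Define the bias of WES and the innovation by
\[
b_t:=\E[V_t\mid\F_{t-1}]-U_{t-1},\qquad \eps_t:=V_t-\E[V_t\mid\F_{t-1}] .
\]
Then \eqref{eq:filter} reads $U_t=U_{t-1}+\theta_t(b_t+\eps_t)$.

\begin{definition}[Regret]
The regret of WES is its cumulative excess risk over the best forecast,
\[
R_T:=\sum_{t=1}^T\big\{\E W_2^2(\mu_{t-1},\nu_t)-\E\|\eps_t\|^2\big\}=\sum_{t=1}^T\E\|b_t\|^2 .
\]
\end{definition}

\begin{definition}[Shape]
The shape of $g\in L^2$ is $g^\circ:=g-\int_0^1g$.
In particular, $\|V_t^\circ\|^2$ is the variance $\Var(\nu_t)$ of the realized distribution $\nu_t$, which is a random variable.
\end{definition}

We also use a second measure of spread.
For $\mu$ with distribution function $F$, let
\[
J(\mu):=\int_\R\sqrt{F(x)\{1-F(x)\}}\,dx .
\]
Any moment of order greater than two makes $J$ finite.
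Tails of order $(x\log x)^{-2}$ give finite variance and $J=\infty$.

\begin{assumption}[Moments]\label{ass:moment}
For all $t$ and $q$, $\E[\eps_t(q)^4\mid\F_{t-1}]\le\kappa$ almost surely.
\end{assumption}

Under Assumption~\ref{ass:wes}, the WES process has zero regret and satisfies Assumption~\ref{ass:moment}.

To describe a moving shape, fix $n\ge2$ and let
\[
\V:=\Big\{y\in\R^n:\sum_iy_i=0\Big\},\qquad
\Ch:=\{y\in\V:y_1\le\dots\le y_n\},\qquad
(\Pi g)_i:=n\int_{(i-1)/n}^{i/n}g^\circ .
\]
The map $\Pi:L^2\to\V$ sends quantile functions into $\Ch$, and $|\Pi g|^2\le n\|g\|^2$.
For an empirical distribution of $n$ points, $\Pi V_t$ is the vector of centered order statistics.
Let $\Sigma_t$ be the conditional covariance of $\Pi V_t$ given $\F_{t-1}$, as an operator on $\V$.

\begin{assumption}[Moving shape]\label{ass:moving}
For some $n\ge2$ and $s>0$, $\;T^{-1}\sum_{t\le T}\E\{s^2-\lambda_{\min}(\Sigma_t)\}_+\to0$.
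\end{assumption}

This holds whenever $\Sigma_t\succeq s^2\Id$ for all $t$.
It is a property of the data and does not involve the filter.

\section{Theoretical Analysis}\label{sec:theory}

Sections~\ref{sec:freeze} and~\ref{sec:price} concern arbitrary distributional series.
Sections~\ref{sec:longrun} and~\ref{sec:estimator} concern the WES process.

\subsection{Exact Optimality Freezes the Shape}\label{sec:freeze}

The functional $J$ dominates the standard deviation and is linear in the quantile function.
Zero regret therefore conserves it in mean, which gives the following result without Assumption~\ref{ass:moment}.

\begin{theorem}[Freezing]\label{thm:freeze}
Suppose that $R_T=0$ for all $T$.
\begin{enumerate}
\item[(i)] Almost surely, $U_t^\circ$ and $V_t^\circ$ converge to a common limit $S_\infty$ in $L^p$ for every $1\le p<2$.
\item[(ii)] If $J(\mu_0)<\infty$, they also converge almost surely in $L^2$, and for all $\lambda>0$,
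\[
\PP\Big(\theta_-^2\sum_{t=1}^\infty\|\eps_t^\circ\|^2>\lambda^2\Big)\le\frac{3J(\mu_0)}{\lambda}.
\]
\end{enumerate}
\end{theorem}

The next result bounds how much shape variation a given amount of bias can sustain.

\begin{proposition}[Shape Budget]\label{prop:budget}
Let $Q_T:=\sum_{t\le T}\E\|\eps_t^\circ\|^2$.
Under Assumption~\ref{ass:moment}, there is $C=C(\kappa,\theta_-)$ such that
\[
Q_T\le C\sqrt T\Big(1+\|U_0^\circ\|+\sum_{t\le T}\E\|b_t\|\Big).
\]
Consequently, $\liminf Q_T/T>0$ implies $\liminf R_T/\log T>0$.
\end{proposition}

See Supplements~\ref{apx:freeze} and~\ref{apx:budget} for the proofs.

\subsection{The Price of a Moving Shape}\label{sec:price}

Our main result gives the constant in front of $\log T$ and describes the case of equality.

\begin{theorem}[Sharp Regret and Rigidity]\label{thm:price}
\leavevmode
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{ass:moment} and~\ref{ass:moving}, every WES filter satisfies
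\[
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\frac{n-1}{2}\,s^2 .
\]
\item[(ii)] For all $n$, $s$, $\mu_0$ and constant $\theta\in(0,1]$, some series of $n$-point empirical distributions satisfies both assumptions and has $R_T/\log T\to(n-1)s^2/2$.
\item[(iii)] Suppose that both assumptions hold, $\theta_t\equiv\theta$ and $R_T/\log T\to(n-1)s^2/2$. Then
\[
\frac1{\log T}\sum_{t=1}^T\frac1t\,\operatorname{Law}\Big(\frac{\Pi V_t}{s\theta\sqrt t}\Big)
\]
converges weakly to the law on $\Ch$ with density proportional to $\prod_{i<j}(y_j-y_i)^2e^{-|y|^2/2}$.
This is the law of the ordered eigenvalues of the traceless $n\times n$ Gaussian unitary ensemble.
\end{enumerate}
\end{theorem}

See Supplement~\ref{apx:price} for the proof.
The constant equals $\binom n2s^2/n$.
It charges for every pair of blocks, although monotonicity imposes only $n-1$ constraints, and it does not depend on the smoothing parameter.
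For vector-valued data with the same innovation covariance and no ordering constraint, the least regret of ES is zero.

\subsection{The Long-Run Shape of the WES Process}\label{sec:longrun}

The limit in Theorem~\ref{thm:freeze} is governed by the variogram $\gamma_t(x,y):=\E\{\xi_t(x)-\xi_t(y)\}^2$.
We first treat innovations that never move separated points in lockstep.

\begin{assumption}[Decorrelation]\label{ass:decor}
For every $\delta>0$, $\;v_\delta:=\inf_t\inf_{|x-y|\ge\delta}\gamma_t(x,y)>0$.
\end{assumption}

\begin{theorem}[Collapse Threshold]\label{thm:collapse}
Let the WES process satisfy Assumptions~\ref{ass:wes} and~\ref{ass:decor}, and let $\mu_0$ have finite positive variance.
\begin{enumerate}
\item[(i)] $\Var(\nu_t)\to0$ in probability, whereas $\E\Var(\nu_t)\asymp\sqrt t$.
\item[(ii)] If $J(\mu_0)<\infty$, then $\Var(\nu_t)\to0$ almost surely.
\item[(iii)] If $J(\mu_0)=\infty$, then $\limsup_t\Var(\nu_t)=\infty$ almost surely.
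\end{enumerate}
\end{theorem}

Thus the condition in Theorem~\ref{thm:freeze}(ii) is necessary for $L^2$ convergence under every decorrelated innovation law.
Part (i) shows that the constant Fr\'echet mean is maintained by increasingly rare paths with increasingly large spread.

For homogeneous innovations the possible limits can be listed.

\begin{theorem}[Limit Shapes]\label{thm:limits}
Let the WES process satisfy Assumption~\ref{ass:wes}, with $\gamma_t(x,y)=\gamma(x-y)$ for all $t,x,y$.
Exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\gamma\equiv0$, and $S_\infty=U_0^\circ$.
\item[(b)] $\gamma$ vanishes only at $0$, and $S_\infty=0$.
\item[(c)] The zero set of $\gamma$ is $\ell\mathbb Z$ for some $\ell>0$, and $S_\infty=\big(\ell\lceil(U_0-\Xi)/\ell\rceil\big)^\circ$ with $\Xi$ uniform on $(0,\ell)$.
In this case the convergence holds almost surely in $L^2$ for every $\mu_0$.
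\end{enumerate}
\end{theorem}

See Supplements~\ref{apx:collapse} and~\ref{apx:limits} for the proofs.
In case (c), the process bins its initial distribution with bin width $\ell$ and a uniformly random origin.

\subsection{The Minimum Wasserstein Estimator}\label{sec:estimator}

Let $U_t^\vartheta$ be the filter started at $\mu_0$ with constant parameter $\vartheta$, and put $e_t(\vartheta):=V_{t+1}-U_t^\vartheta$. Define
\[
L_T(\vartheta):=\frac1T\sum_{t=0}^{T-1}\|e_t(\vartheta)\|^2,\qquad
\bar L_T(\vartheta):=\frac1T\sum_{t=0}^{T-1}\Big(\int_0^1e_t(\vartheta)\Big)^2 .
\]
Let $\Omega\subset(0,1)$ be a compact interval with $\theta$ in its interior.
The minimum Wasserstein estimator $\hat\theta_T$ minimizes $L_T$ over $\Omega$.
A minimizer $\bar\theta_T$ of $\bar L_T$ is the least squares estimator for scalar ES applied to the means of $\nu_1,\dots,\nu_T$.

\begin{theorem}[Reduction to the Means]\label{thm:estimator}
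For the WES process under Assumption~\ref{ass:wes}, $\hat\theta_T-\bar\theta_T=o_p(T^{-1}\log T)$.
If $J(\mu_0)<\infty$, then $\hat\theta_T-\bar\theta_T=O_p(T^{-1})$.
\end{theorem}

See Supplement~\ref{apx:estimator} for the proof.
The two estimators are therefore indistinguishable on the scale $T^{-1/2}$, however strongly the maps $\T_t$ deform distributions.

\section{Examples}\label{sec:examples}

The first two examples are the simulation designs of \citet{Matsubara2026}, which start from the standard normal distribution.
Their shift map has $\gamma\equiv0$, so the shape never changes.

Their sine map has $\xi_t(x)=-(a/\pi)\sum_jW_{t,j}\sin\{\pi(x-C_{t,j})\}$ with independent centers $C_{t,j}$ uniform on $(-1,1)$.
Take the weight vectors to be identically distributed and independent of the centers.
Since $\E[\sin\{\pi(x-C)\}\sin\{\pi(y-C)\}]=\frac12\cos\{\pi(x-y)\}$, the variogram $\gamma(u)$ is a positive multiple of $1-\cos\pi u$.
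Theorem~\ref{thm:limits}(c) applies with $\ell=2$.
Up to translation, $\nu_t$ converges almost surely in $W_2$ to
\[
\sum_{k\in\mathbb Z}\mu_0\big((\Xi+2k-2,\ \Xi+2k]\big)\,\delta_{2k}.
\]
Three atoms carry more than $97\%$ of this limit for every value of $\Xi$.

Finally, let $\xi_t(x)=\sin(\omega_tx-C_t)$, with $\omega_t$ uniform on $(0,1)$ and $C_t$ uniform on $(0,2\pi)$, all independent.
The maps are non-decreasing and $\gamma(u)=1-(\sin u)/u$, so Theorem~\ref{thm:collapse} applies.
A normal $\mu_0$ collapses almost surely.
A $\mu_0$ with tails of order $(x\log x)^{-2}$ collapses in probability, yet its variance is almost surely unbounded.

\section{Conclusion}\label{sec:conclusion}

WES is exactly optimal only for series whose shape freezes.
A moving shape costs at least $\{(n-1)s^2/2-o(1)\}\log T$ in regret, and the cheapest series spread out like eigenvalues of a random matrix.
These results are compatible with good empirical performance, since logarithmic regret is negligible per period.
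They do show that the WES process cannot describe persistent changes in spread or tails, and that its estimation theory is asymptotically that of scalar ES.

The obstruction comes from the order of the real line.
In the plane, let $\mu_{t-1}$ be uniform on $\{\pm y\}$ with $|y|>1$, and let $\nu_t$ be uniform on $\{\pm(y+e)\}$, where $e\perp y$ is a unit vector with a fair random sign.
Then $\mu_{t-1}$ is the geodesic midpoint of the two possible observations, and WES replaces $y$ by $y+\theta e$.
The regret is zero and the shape moves forever.

The constant in Theorem~\ref{thm:price} is optimal over the class defined by Assumption~\ref{ass:moving}.
We have not determined the optimal constant for a prescribed anisotropic covariance.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\LARGE\textbf{Supplementary Material}\end{center}

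Supplement~\ref{apx:prelim} states three lemmas, Supplement~\ref{apx:lemmas} proves them, and Supplement~\ref{apx:main} proves the results of the main text.
The constant $C$ may change from line to line.
Besides elementary martingale theory, we use the following results.
\begin{itemize}
\item Hardy's inequality: $\sum_{t\le T}(t^{-1}\sum_{u\le t}x_u)^2\le4\sum_{t\le T}x_t^2$.
\item A martingale in a reflexive Banach space with bounded expected norm converges almost surely in norm \citep{Chatterji1968}.
\item If $\sum_k\PP(A_k)=\infty$, then $\PP(A_k\text{ i.o.})\ge\limsup_r\{\sum_{k\le r}\PP(A_k)\}^2/\sum_{j,k\le r}\PP(A_j\cap A_k)$ \citep{Kochen1964}.
\end{itemize}

\section{Preliminaries for Main Proofs}\label{apx:prelim}

\subsection{Linear Measures of Spread}

Let $\mu$ have quantile function $U\in L^2$ and distribution function $F$.
Put $I(q):=U(1-q)-U(q)$ for $0<q\le1/2$, and write $I_t$ when $U=U_t$.
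For $1<p\le2$, let $\omega_p(r):=\{r(1-r)\}^{1/p}$ and $J_p(\mu):=\int_\R\omega_p(F(x))\,dx$, so that $J_2=J$.

\begin{lemma}\label{lem:J}
The following hold.
\begin{enumerate}
\item $J_p(\mu)=\int_0^{1/2}I(q)\,\omega_p'(q)\,dq$.
\item $\|U^\circ\|_{L^p}\le2J_p(\mu)$ and $\|U^\circ\|\le J(\mu)$.
\item $J_p(\mu)<\infty$ for $p<2$, and $J(\mu)<\infty$ if and only if $\sum_{k\ge1}2^{-k}I(4^{-k})<\infty$.
\item $\Var(\mu)\ge qI(q)^2/2$, and $qI(q)^2\to0$ as $q\to0$.
\end{enumerate}
\end{lemma}

\subsection{Non-Negative Gap Processes}

The next two lemmas will be applied to the distance between two quantiles.
In both, $D_t=D_{t-1}+\beta_t+\eta_t$ is non-negative and adapted, $D_0=d$ is deterministic, and $\beta_t$ is integrable and $\F_{t-1}$-measurable.
We assume that $\E[\eta_t\mid\F_{t-1}]=0$ and $\E[\eta_t^4\mid\F_{t-1}]\le K^4$ for some $K>0$.

\begin{lemma}\label{lem:budget}
With $A:=d+\sum_{t\le T}\E|\beta_t|$, we have $\sum_{t\le T}\E\eta_t^2\le9KA\sqrt T+K^2$.
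\end{lemma}

\begin{lemma}\label{lem:survival}
Suppose that $\beta_t\equiv0$, $d\ge2\delta>0$, and $\E[\eta_t^2\mid\F_{t-1}]\ge v>0$ on $\{D_{t-1}\ge\delta\}$.
Let $\tau:=\inf\{t:D_t<\delta\}$ and $Z_t:=D_t\one\{\tau>t\}$.
There are $c,C>0$, depending only on $K,\delta,v$, such that:
\begin{enumerate}
\item $\PP(\tau>t)\le Cd/\sqrt t$ for all $t\ge1$;
\item $\PP(Z_t\ge c\sqrt t)\ge cd/\sqrt t$ whenever $d\le\sqrt t$;
\item $\E[Z_t|M_t|]\le Cd\sqrt t$ for $t=4^j$, for every $(\F_t)$-martingale $M$ with $M_0=0$ whose increments have conditional variance at most $K^2$.
\end{enumerate}
\end{lemma}

Item 3 allows arbitrary dependence between $M$ and $D$.
It takes the place of a mixing assumption in Theorem~\ref{thm:collapse}.

\section{Proofs of the Lemmas}\label{apx:lemmas}

\subsection{Proof of Lemma~\ref{lem:J}}

\begin{proof}
\textbf{Item 1.}
We have $\omega_p(F(x))=\int_0^{1/2}\one\{q<F(x)<1-q\}\,\omega_p'(q)\,dq$.
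The set $\{x:q<F(x)<1-q\}$ has length $I(q)$ for all but countably many $q$.
Integrate over $x$.

\textbf{Item 2.}
For almost every $q$, $U^\circ(q)=\int_\R(F(x)-\one\{q\le F(x)\})\,dx$. Moreover,
\[
\|r-\one_{(0,r]}\|_{L^p}^p=r(1-r)\{r^{p-1}+(1-r)^{p-1}\},
\]
and the last factor is at most $2$ and equals $1$ for $p=2$.
Apply Minkowski's integral inequality.

\textbf{Item 3.}
Both $I$ and, for $p<2$, $\omega_p'$ are square integrable.
For $p=2$, we have $\omega_2'(q)\le q^{-1/2}/2$ on $(0,1/2)$ and $\omega_2'(q)\ge q^{-1/2}/4$ on $(0,1/4)$.
The criterion follows because $I$ is non-increasing.

\textbf{Item 4.}
Both claims follow from $qI(q)^2\le\int_0^qI^2\le2\int_0^q\{U^\circ(r)^2+U^\circ(1-r)^2\}\,dr$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:budget}}

\begin{proof}
Let $\hat D_t:=D_{t-1}+\beta_t=\E[D_t\mid\F_{t-1}]\ge0$, so that $\E\hat D_t=\E D_t\le A$ for $t\le T$.
Put $\Lambda:=K\sqrt T$.
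Let $\varphi(y)=y^2$ on $[0,2\Lambda]$ and $\varphi(y)=4\Lambda y-4\Lambda^2$ beyond.
This function is convex and $4\Lambda$-Lipschitz, and $0\le\varphi(y)\le4\Lambda y$. Hence
\[
\eta_t^2\,\one\{\hat D_t\le\Lambda,\ |\eta_t|\le\Lambda\}
\le\varphi(D_t)-\varphi(\hat D_t)-\varphi'(\hat D_t)\eta_t
\le\varphi(D_t)-\varphi(D_{t-1})+4\Lambda|\beta_t|-\varphi'(\hat D_t)\eta_t .
\]
Summed over $t\le T$, the left side has expectation at most $8\Lambda A$.
Markov's inequality gives
\[
\sum_{t\le T}\E[\eta_t^2;\hat D_t>\Lambda]\le TK^2A/\Lambda=\Lambda A,\qquad
\sum_{t\le T}\E[\eta_t^2;|\eta_t|>\Lambda]\le TK^4/\Lambda^2=K^2 .
\]
Add the three bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:survival}}

\begin{proof}
Since $d\ge2\delta$, Lemma~\ref{lem:budget} gives $\E D_t^2-d^2=\sum_{u\le t}\E\eta_u^2\le Cd\sqrt t$.

\textbf{Item 1.}
The same sum is at least $vt\,\PP(\tau>t)$.

\textbf{Item 2.}
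Optional stopping gives $\E Z_t=d-\E[D_\tau;\tau\le t]\ge d/2$.
For small $c$, item 1 gives $\E[Z_t;Z_t<c\sqrt t]\le c\sqrt t\,\PP(\tau>t)\le d/4$.
When $d\le\sqrt t$, we also have $\E Z_t^2\le Cd\sqrt t$.
By the Cauchy--Schwarz inequality, $(d/4)^2\le Cd\sqrt t\;\PP(Z_t\ge c\sqrt t)$.
Decrease $c$ if necessary.

\textbf{Item 3.}
The process $Z$ is a non-negative supermartingale.
For $0\le r<u\le t$, condition first on $\F_u$, and then apply the Cauchy--Schwarz inequality given $\F_r$:
\begin{align*}
\E[Z_t|M_u-M_r|]&\le\E[\one\{\tau>r\}D_u|M_u-M_r|]
\le K\sqrt u\;\E[\one\{\tau>r\}(D_r+K\sqrt u)]\\
&\le K\sqrt u\,\{d+K\sqrt u\,\PP(\tau>r)\}.
\end{align*}
This is at most $Cd$ for $(r,u)=(0,1)$.
By item 1, it is at most $Cd\,2^i$ for $(r,u)=(4^i,4^{i+1})$.
Sum over $0\le i<j$.
\end{proof}

\section{Main Proofs}\label{apx:main}

\subsection{Proof of Theorem~\ref{thm:freeze}}\label{apx:freeze}

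\begin{proof}
Zero regret makes $U_t$ and $S_t:=U_t^\circ$ martingales in $L^2$.
By Lemma~\ref{lem:J}, $\E J_p(\mu_t)=J_p(\mu_0)$, and so $\E\|S_t\|_{L^p}\le2J_p(\mu_0)$ and $\E\|S_t\|\le J(\mu_0)$.
Chatterji's theorem gives the stated convergence of $S_t$.
With $\Delta_t:=S_t-S_{t-1}=\theta_t\eps_t^\circ$, we have $V_t^\circ=S_{t-1}+\Delta_t/\theta_t$, which has the same limit.

For the inequality we follow the stopping argument of \citet{Burkholder1973}.
We may assume that $\lambda>J(\mu_0)\ge\|S_0\|$.
Let $\tau:=\inf\{t:\|S_t\|>\lambda\}\ge1$.
Doob's inequality gives $\PP(\tau<\infty)\le J(\mu_0)/\lambda$.
For $r:=\tau\wedge T$, expanding the squares gives
\[
\sum_{t<r}\|\Delta_t\|^2+\|S_0\|^2+\|S_{r-1}\|^2=2\langle S_{r-1},S_r\rangle-2\sum_{t\le r}\langle S_{t-1},\Delta_t\rangle .
\]
The last sum has mean zero, and $\E\langle S_{r-1},S_r\rangle\le\lambda\E\|S_T\|\le\lambda J(\mu_0)$.
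Letting $T\to\infty$, we obtain $\E\sum_{t<\tau}\|\Delta_t\|^2\le2\lambda J(\mu_0)$.
Markov's inequality and the bound on $\PP(\tau<\infty)$ finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:budget}}\label{apx:budget}

\begin{proof}
Apply Lemma~\ref{lem:budget} to $D_t=U_t(q')-U_t(q)$ for $q<q'$, with $K=2\kappa^{1/4}$.
Integrate the result using
\[
\iint_{q<q'}\{g(q')-g(q)\}^2\,dq\,dq'=\|g^\circ\|^2,\qquad
\iint_{q<q'}|g(q')-g(q)|\,dq\,dq'\le\|g^\circ\| .
\]
This gives $\theta_-^2Q_T\le9K\sqrt T(\|U_0^\circ\|+\sum_{t\le T}\E\|b_t\|)+K^2$.
If $\liminf Q_T/T>0$, it follows that $t^{-1}\sum_{u\le t}\E\|b_u\|\ge c/\sqrt t$ for some $c>0$ and all large $t$.
Hardy's inequality then yields $4R_T\ge c^2\log T-O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}\label{apx:price}

Let $N:=\binom n2$, $h(y):=\prod_{i<j}(y_j-y_i)$, and $f:=\log h$ on the interior of $\Ch$.
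Derivatives and traces are taken in $\V$.
Every antisymmetric polynomial is divisible by $h$, so it vanishes if its degree is below $N$.
In particular, $\Delta h=0$.
As $h$ is homogeneous of degree $N$, we have
\begin{equation}\label{eq:f}
y\cdot\nabla f(y)=N,\qquad |\nabla f(y)|^2=-\Delta f(y)=2\sum_{i<j}(y_j-y_i)^{-2}.
\end{equation}
The operator $-\nabla^2f(y)$ has quadratic form $x\mapsto\sum_{i<j}(x_j-x_i)^2/(y_j-y_i)^2$, which is positive definite on $\V$.

\subsubsection{Proof of Part (i)}

\begin{proof}
Take any sequence of horizons along which $nR_T/(s^2\log T)\to c<\infty$.
We must show that $c\ge N$.
All limits below are along this sequence.

\textbf{Step 1: Rescaling.}
Put $X_t:=\Pi U_t/s\in\Ch$, $\alpha_t:=\Pi b_t/s$, $\eta_t:=\Pi\eps_t/s$ and $\Gamma_t:=\Sigma_t/s^2$. Then
\[
X_t=X_{t-1}+\theta_t(\alpha_t+\eta_t),\qquad \sum_{t\le T}\E|\alpha_t|^2\le(c+o(1))\log T .
\]
By Assumption~\ref{ass:moment}, $\E[|\eta_t|^4\mid\F_{t-1}]$ and $\Gamma_t$ are uniformly bounded.
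For $t\ge1$, define the $\F_t$-measurable variables
\[
\zeta_t:=\sum_{u\le t}\theta_u^2,\qquad w_t:=\frac{\theta_{t+1}^2}{\zeta_{t+1}},\qquad
Y_t:=\frac{X_t}{\sqrt{\zeta_t}},\qquad \beta_t:=\frac{\alpha_{t+1}}{\sqrt{w_t}} .
\]
We have $w_t\le C/t$ and $1-w_t=\zeta_t/\zeta_{t+1}\ge\theta_-^2/2$.
Hence $\sum_{t<T}w_t=\log(\zeta_T/\zeta_1)+O(1)=\log T+O(1)$, with deterministic error bounds.
The recursion becomes
\begin{equation}\label{eq:Y}
Y_{t+1}=Y_t+u_t+\sqrt{w_t}\,\eta_{t+1},\qquad
u_t:=w_t\beta_t-(1-\sqrt{1-w_t})Y_t ,
\end{equation}
where $u_t=w_t(\beta_t-Y_t/2)+O(w_t^2|Y_t|)$.

\textbf{Step 2: A limiting occupation measure.}
We have $|X_t|\le|X_0|+|\sum_{u\le t}\theta_u\eta_u|+\sum_{u\le t}|\alpha_u|$, and the middle term has second moment at most $Ct$.
Hardy's inequality and the Cauchy--Schwarz inequality give, respectively,
\begin{equation}\label{eq:tight}
\E\sum_{t<T}w_t|Y_t|^2\le C\sum_{t<T}t^{-2}\E|X_t|^2=O(\log T),\qquad \E|Y_T|=O(\sqrt{\log T}).
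\end{equation}
Also $\E\sum_{t<T}w_t|\beta_t|^2\le(c+o(1))\log T$.
The measures
\[
\frac1{\log T}\,\E\sum_{t<T}w_t\,\delta_{(Y_t,\beta_t,\Gamma_{t+1})}
\]
thus have bounded second moments, and their mass tends to one.
Along a subsequence they converge weakly to the law of a triple $(Y,\beta,\Gamma)$ with $Y\in\Ch$, $\E|Y|^2<\infty$, $\E|\beta|^2\le c$ and $\Gamma$ bounded.
Assumption~\ref{ass:moving} and summation by parts give $\sum_{t\le T}t^{-1}\E\{1-\lambda_{\min}(\Gamma_t)\}_+=o(\log T)$.
Hence $\Gamma\succeq\Id$ almost surely.

\textbf{Step 3: A stationarity identity.}
Let $\phi$ be smooth near $\Ch$, with derivatives of orders one to three bounded on $\Ch$.
The points $Y_t$, $Y_{t+1}$ and $Y_t+u_t=\E[Y_{t+1}\mid\F_t]$ lie in the convex set $\Ch$.
Using \eqref{eq:Y}, expand $\phi$ first around $Y_t+u_t$ and then around $Y_t$:
\begin{align*}
\E[\phi(Y_{t+1})\mid\F_t]-\phi(Y_t)
&=\frac{w_t}2\Big\{(2\beta_t-Y_t)\cdot\nabla\phi(Y_t)+\tr\big(\Gamma_{t+1}\nabla^2\phi(Y_t)\big)\Big\}\\
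&\quad+O\big(w_t^{3/2}(1+|Y_t|^2+|\beta_t|^2)\big).
\end{align*}
Take expectations and sum over $t<T$.
The left side telescopes and is $o(\log T)$ by \eqref{eq:tight}, since $\phi$ is Lipschitz on $\Ch$.
For each fixed $t_0$, the errors sum to at most $C_{t_0}+Ct_0^{-1/2}\log T$, so they are also $o(\log T)$.
The expression in braces is continuous with linear growth, so the second-moment bounds allow passage to the limit:
\begin{equation}\label{eq:stationary}
\E\Big[(2\beta-Y)\cdot\nabla\phi(Y)+\tr\big(\Gamma\nabla^2\phi(Y)\big)\Big]=0 .
\end{equation}

\textbf{Step 4: The test function.}
Let $\rho:=(i-(n+1)/2)_{i\le n}\in\Ch$.
For $a>0$, take $\phi=f(\cdot+a\rho)$ in \eqref{eq:stationary}, and write $Y^a:=Y+a\rho$.
By \eqref{eq:f}, $Y\cdot\nabla f(Y^a)=N-a\rho\cdot\nabla f(Y^a)$ and $\Delta f=-|\nabla f|^2$.
Completing the square gives
\[
\E\Big|\beta+\frac{a\rho}2\Big|^2
=N+\E\Big|\beta+\frac{a\rho}2-\nabla f(Y^a)\Big|^2+\E\tr\big\{(\Gamma-\Id)(-\nabla^2f(Y^a))\big\}.
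\]
Both integrands on the right are non-negative.
Let $a\to0$ and apply Fatou's lemma.
By \eqref{eq:f}, $|\nabla f(Y^a)|\to\infty$ when $Y$ is on the boundary of $\Ch$, so this event has probability zero. We conclude that
\begin{equation}\label{eq:deficit}
c\ge N+\E|\beta-\nabla f(Y)|^2+\E\tr\big\{(\Gamma-\Id)(-\nabla^2f(Y))\big\}\ge N .
\end{equation}
Since $Ns^2/n=(n-1)s^2/2$, part (i) follows.
\end{proof}

\subsubsection{Proof of Part (ii)}

\begin{proof}
The polynomial $2^{-n}\sum_{e\in\{\pm1\}^n}h(z+e)-h(z)$ on $\R^n$ is antisymmetric and has degree below $N$, so it vanishes.
If the consecutive gaps of $z$ are positive even integers, then $h(z+e)\ge0$ for all $e$.
Thus
\[
\PP(Z_t=z+e\mid Z_{t-1}=z)=2^{-n}\frac{h(z+e)}{h(z)},\qquad Z_0=z_0:=(2,4,\dots,2n),
\]
defines a Markov chain on such vectors, the non-colliding walk of \citet{Konig2002}.
We use its natural filtration and put $e_t:=Z_t-Z_{t-1}$ and $a_t:=\E[e_t\mid\F_{t-1}]$.

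Identify vectors with step functions on the $n$ blocks, and set
\[
V_t:=s(z_0+e_t+\theta Z_{t-1}),\qquad \tilde U_t:=s(z_0+\theta Z_t).
\]
Both are non-decreasing, and $\tilde U_t$ satisfies \eqref{eq:filter}.
Hence $U_t-\tilde U_t=(1-\theta)^t(U_0-\tilde U_0)$.
As $a_t$ is bounded, this gives $R_T=(s^2/n)\sum_{t\le T}\E|a_t|^2+O(1)$.
The innovations $s(e_t-a_t)$ are bounded, so Assumption~\ref{ass:moment} holds.

Let $k_t$ be the relative entropy of the conditional law of $e_t$ with respect to the uniform law on $\{\pm1\}^n$.
The variational formula for entropy gives $k_t\ge|a_t|^2-\sum_i\log\cosh a_{t,i}\ge|a_t|^2/2$.
Since $h(z)\le(2|z|)^N$, Jensen's inequality gives
\[
\mathcal K_T:=\sum_{t\le T}\E k_t=\E\log\frac{h(Z_T)}{h(z_0)}\le N\log(2\E|Z_T|).
\]
The bound $|Z_T|\le CT$ shows that $\mathcal K_T=O(\log T)$.
Separating $Z_T$ into its martingale and predictable parts, we then get
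\[
\E|Z_T|\le|z_0|+\sqrt{nT}+\sqrt{2T\mathcal K_T}=O(\sqrt{T\log T}).
\]
Hence $2\mathcal K_T\le N\log T+O(\log\log T)$, and $\limsup R_T/\log T\le(n-1)s^2/2$.

By Pinsker's inequality, the conditional covariance of $e_t$ is within $C\sqrt{k_t}$ of the identity.
Since $T^{-1}\sum_{t\le T}\E\sqrt{k_t}\le\sqrt{\mathcal K_T/T}\to0$, Assumption~\ref{ass:moving} holds.
Part (i) supplies the matching lower bound.
\end{proof}

\subsubsection{Proof of Part (iii)}

\begin{proof}
Now $w_t=1/(t+1)$ and $Y_t=\Pi U_t/(s\theta\sqrt t)$. The difference
\[
\frac{\Pi V_t}{s\theta\sqrt t}-Y_t=\frac{(1-\theta)(\alpha_t+\eta_t)}{\theta\sqrt t}
\]
has second moment $O(t^{-1}\log t)$.
It therefore suffices to identify the law of $Y$ for every subsequential limit in Step 2.
Since $c=N$, \eqref{eq:deficit} forces $\beta=\nabla f(Y)$ and $\Gamma=\Id$ almost surely.
Identity \eqref{eq:stationary} becomes
\begin{equation}\label{eq:dyson}
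\E\big[\Delta\phi(Y)+2\nabla f(Y)\cdot\nabla\phi(Y)-Y\cdot\nabla\phi(Y)\big]=0 .
\end{equation}

Let $\mathbb H$ be the space of traceless Hermitian $n\times n$ matrices with inner product $\tr(AB)$.
We use two classical facts, which underlie \citet{Dyson1962}.
First, the ordered eigenvalues of a standard Gaussian element of $\mathbb H$ have density proportional to $h(y)^2e^{-|y|^2/2}$ on $\Ch$.
Second, if $\Phi$ is smooth on $\mathbb H$ and invariant under unitary conjugation, and $\phi(y):=\Phi(\diag y)$, then
\[
(\Delta_{\mathbb H}\Phi)(\diag y)=\Delta\phi(y)+2\nabla f(y)\cdot\nabla\phi(y)\quad\text{in the interior of }\Ch .
\]

Let $O$ be a Haar unitary matrix independent of $Y$, and put $A:=O(\diag Y)O^*$.
Fix $B\in\mathbb H$ and let $\chi(r):=\E e^{ir\tr(BA)}$.
The function $\Phi(M):=\E\exp\{ir\tr(BOMO^*)\}$ is invariant, has bounded derivatives, and satisfies $\Delta_{\mathbb H}\Phi=-r^2\tr(B^2)\Phi$.
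Applying \eqref{eq:dyson} to its real and imaginary parts gives
\[
-r^2\tr(B^2)\chi(r)-r\chi'(r)=0 .
\]
Since $\chi(0)=1$, we get $\chi(1)=e^{-\tr(B^2)/2}$ for every $B$.
Thus $A$ is standard Gaussian in $\mathbb H$, and $Y$ is its ordered spectrum.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{apx:collapse}

We begin with facts that use only Assumption~\ref{ass:wes}.
Let $\Psi_t:=(\Id+\theta\xi_t)\circ\dots\circ(\Id+\theta\xi_1)$, so that $U_t=\Psi_t\circ U_0$, and put $G_t(x):=\Psi_t(x)-\Psi_t(0)$.
For $x<y$, the gap $\Psi_t(y)-\Psi_t(x)$ is a non-negative martingale of the kind in Lemma~\ref{lem:budget}, with $K=2\kappa^{1/4}$.
It converges almost surely to a finite limit.
Its increments tend to zero and have bounded fourth moments, so their second moments tend to zero. That is,
\begin{equation}\label{eq:variogram}
\E\,\gamma_t\big(\Psi_{t-1}(x),\Psi_{t-1}(y)\big)\to0 .
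\end{equation}

\begin{proof}
It suffices to prove the claims for $\mu_t$.
Indeed, $\E\Var(\nu_t)=\E\Var(\mu_{t-1})+O(1)$, and
\[
\theta\|V_t^\circ\|\le\|U_t^\circ\|+\|U_{t-1}^\circ\|,\qquad
\|U_t^\circ\|\le\max\{\|U_{t-1}^\circ\|,\|V_t^\circ\|\}.
\]
By Assumption~\ref{ass:decor}, Lemma~\ref{lem:survival} applies to every gap with $d\ge2\delta$, with $v=\theta^2v_\delta$.
By the same assumption and \eqref{eq:variogram}, every gap tends to zero.

\textbf{Part (i).}
Proposition~\ref{prop:budget} gives $\E\Var(\mu_t)=\Var(\mu_0)+\theta^2Q_t=O(\sqrt t)$.
For the lower bound, choose $q$ with $d:=I_0(q)>0$, and take $\delta=d/2$.
Lemma~\ref{lem:J}(4) and Lemma~\ref{lem:survival}(2) give $\E\Var(\mu_t)\ge qc^3d\sqrt t/2$ for $t\ge d^2$.

Next, $\Var(\mu_t)\le\int G_t^2\,d\mu_0$.
Fix $r\in(0,1)$ and split this integral at $|x|=r\sqrt t$.
Since $\E G_t(x)^2\le x^2+K^2t$,
\[
\E\int_{|x|>r\sqrt t}G_t^2\,d\mu_0\le(1+K^2r^{-2})\int_{|x|>r\sqrt t}x^2\,d\mu_0\to0 .
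\]
For large $t$, let $D$ be the gap started from the points $\pm r\sqrt t$, and take $\delta=1$.
Optional stopping gives $\E[D_t;\tau\le t]\le1$.
Hence $\PP(D_t>1/r)\le\PP(\tau>t)+r\le Cr$, with $C$ independent of $r$.
On $\{D_t\le1/r\}$, the inner integral is at most $\int\min(G_t^2,r^{-2})\,d\mu_0$, whose mean tends to zero by dominated convergence.
As $r$ is arbitrary, $\Var(\mu_t)\to0$ in probability.

\textbf{Part (ii).}
By Theorem~\ref{thm:freeze}(ii), $\Var(\mu_t)$ converges almost surely.
The limit is zero by part (i).

\textbf{Part (iii).}
Take $\delta=1$, and let $c,C$ be the constants of Lemma~\ref{lem:survival}.
Fix an integer $m\ge1$. For $k>m$, put
\[
q_k:=4^{m-k},\qquad D_t^k:=I_t(q_k),\qquad d_k:=D_0^k,\qquad p_k:=2^{-k}d_k .
\]
Lemma~\ref{lem:J} gives $\sum_kp_k=\infty$ and $p_k\to0$.
Since $d_k$ is non-decreasing, it follows that $d_k\to\infty$.
Discarding finitely many $k$, we may assume that $2\le d_k\le2^k$.

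Let $Z^k$ be the killed process of Lemma~\ref{lem:survival} for $D^k$, and put $A_k:=\{Z^k_{4^k}\ge c2^k\}$.
Lemma~\ref{lem:survival}(2) and Markov's inequality give $cp_k\le\PP(A_k)\le p_k/c$.
On $A_k$, Lemma~\ref{lem:J}(4) gives $\Var(\mu_{4^k})\ge c^24^m/2$.

For $j<k$, we have $\one_{A_j}\le Z^j_{4^j}/(c2^j)$ and $\PP(A_k\mid\F_{4^j})\le D^k_{4^j}/(c2^k)$.
Lemma~\ref{lem:survival}(3), with $M=D^k-d_k$, yields
\[
\PP(A_j\cap A_k)\le\frac{\E[Z^j_{4^j}D^k_{4^j}]}{c^22^{j+k}}
\le\frac{d_jd_k+Cd_j2^j}{c^22^{j+k}}=c^{-2}\big(p_jp_k+Cp_j2^{j-k}\big).
\]
Hence $\sum_{j,k\le r}\PP(A_j\cap A_k)\le c^{-2}(\sum_{k\le r}p_k)^2+O(\sum_{k\le r}p_k)$.
The Kochen--Stone inequality gives $\PP(A_k\text{ i.o.})\ge c^4$.
Letting $m\to\infty$, we find that $E:=\{\limsup_t\Var(\mu_t)=\infty\}$ has probability at least $c^4$.
This bound depends only on $\theta$, $\kappa$ and $v_1$.

Given $\F_u$, the sequence $(\mu_{u+t})_{t\ge0}$ is a WES process with the same bounds, started from $\mu_u$.
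This distribution has finite variance almost surely.
Since $I_u\ge(1-\theta)^uI_0$, it also has $J(\mu_u)=\infty$.
Thus $\PP(E\mid\F_u)\ge c^4$ for every $u$, and L\'evy's zero--one law gives $\PP(E)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{apx:limits}

\begin{proof}
For $u>0$, the variable $W:=\xi_1(u)-\xi_1(0)$ is centered and at least $-u$, so $\E|W|\le2u$.
H\"older's inequality gives $\gamma(u)\le(2u)^{2/3}(16\kappa)^{1/3}$.
The function $\sqrt\gamma$ is also bounded, even and subadditive.
Hence $\gamma$ is continuous and its zero set is a closed subgroup of $\R$, namely $\R$, $\{0\}$ or $\ell\mathbb Z$.
By \eqref{eq:variogram}, for each $x$ the limit $G(x):=\lim_tG_t(x)$ lies in this subgroup almost surely.

In case (a), every gap is constant, so $U_t^\circ=U_0^\circ$.
In case (b), Fubini's theorem shows that almost surely $U_t^\circ(q')-U_t^\circ(q)\to0$ for almost all $(q,q')$.
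Thus $S_\infty$ is constant, and it is zero because it is centered.

In case (c), a gap started at $\ell$ has zero conditional variance and stays at $\ell$.
Almost surely, therefore, $G_t(x+\ell)=G_t(x)+\ell$ for all $t$ and all $x\in\ell\mathbb Q$.
By monotonicity, $|G_t(x)-x|\le\ell$ for all $t$ and all real $x$.
For $x\in[0,\ell]$, the martingale $G_t(x)$ stays in $[0,\ell]$ and has its limit in $\{0,\ell\}$, so $\PP(G(x)=\ell)=x/\ell$.

Put $\Xi:=\inf\{x\in\ell\mathbb Q\cap[0,\ell]:G(x)=\ell\}$.
Then $\PP(\Xi<x)\le x/\ell\le\PP(\Xi\le x)$ for $x\in\ell\mathbb Q\cap[0,\ell]$, so $\Xi$ is uniform.
Periodicity and monotonicity give $G_t(x)\to\ell\lceil(x-\Xi)/\ell\rceil$ for all $x\notin\Xi+\ell\mathbb Z$.
The excluded set is almost surely $\mu_0$-null, because $\mu_0$ has only countably many atoms.
By dominated convergence, $G_t\circ U_0$ converges in $L^2$.
The claim follows since $U_t^\circ=(G_t\circ U_0)^\circ$.
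\end{proof}

\subsection{Proof of Theorem~\ref{thm:estimator}}\label{apx:estimator}

\begin{proof}
\textbf{Step 1: Total shape variation.}
Let $H_T:=\sum_{t\le T}\|\eps_t^\circ\|^2$.
If $J(\mu_0)<\infty$, Theorem~\ref{thm:freeze}(ii) gives $H_T=O_p(1)$.
We show that $H_T=o_p(\log T)$ in general.

For $T\ge2$, let $\pi_T(q):=(q\vee T^{-1})\wedge(1-T^{-1})$.
The filter $U_t\circ\pi_T$ has zero regret for the series $V_t\circ\pi_T$, whose innovations are $\eps_t\circ\pi_T$.
Let $j_T$ be the value of $J$ at its initial distribution.
By Lemma~\ref{lem:J} and the Cauchy--Schwarz inequality, for each fixed $r\in(0,1/2)$,
\[
j_T\le T^{-1/2}I_0(T^{-1})+\int_{1/T}^{1/2}I_0(q)q^{-1/2}\,dq\le C_r+\Big(\log T\int_0^rI_0^2\Big)^{1/2}.
\]
Thus $j_T^2=o(\log T)$.
Theorem~\ref{thm:freeze}(ii) gives $\sum_t\|(\eps_t\circ\pi_T)^\circ\|^2=o_p(\log T)$.
The map $\pi_T$ moves only a set of measure $2/T$, so $\sum_{t\le T}\E\|\eps_t-\eps_t\circ\pi_T\|^2\le8\sqrt\kappa$.
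The claim follows.

\textbf{Step 2: Comparison of the losses.}
Solving the filter recursion, as in Lemma~2 of \citet{Matsubara2026}, gives
\[
e_t(\vartheta)=\eps_{t+1}-(\vartheta-\theta)\sum_{i=1}^t(1-\vartheta)^{t-i}\eps_i .
\]
On $\Omega$, the coefficient of $\eps_i$ and its first three derivatives are bounded by $C\varrho^{t+1-i}$ for some $\varrho<1$.
Also $L_T-\bar L_T=T^{-1}\sum_{t<T}\|e_t^\circ\|^2$.
The product rule and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:compare}
\sup_\Omega\big(|L_T-\bar L_T|+|L_T'-\bar L_T'|\big)\le\frac{CH_T}T,\qquad
\sup_\Omega|\bar L_T'''|\le\frac CT\sum_{t\le T}\|\eps_t\|^2=O_p(1).
\end{equation}

\textbf{Step 3: Comparison of the minimizers.}
Theorem~1 and Proposition~4 of \citet{Matsubara2026} state that $L_T(\vartheta)\to A_\infty(\vartheta)(\vartheta-\theta)^2+C_\infty$ in probability, uniformly on $\Omega$.
Here $C_\infty$ is a constant, and $A_\infty(\vartheta)$ is the Ces\`aro limit of $\sum_{i\le t}(1-\vartheta)^{2(t-i)}\sigma_i^2$, which equals $\bar\sigma^2/\{\vartheta(2-\vartheta)\}$.
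By \eqref{eq:compare}, $\bar L_T$ has the same uniform limit.
Both estimators are therefore consistent.

For small $r>0$, Taylor's theorem gives
\[
\big|\bar L_T''(\theta)-r^{-2}\{\bar L_T(\theta+r)-2\bar L_T(\theta)+\bar L_T(\theta-r)\}\big|\le r\sup_\Omega|\bar L_T'''| .
\]
Letting $T\to\infty$ and then $r\to0$ shows that $\bar L_T''(\theta)\to2A_\infty(\theta)>0$ in probability.
By \eqref{eq:compare}, the same limit holds at any random point that tends to $\theta$ in probability.

With probability tending to one, both minimizers are interior, so $L_T'(\hat\theta_T)=\bar L_T'(\bar\theta_T)=0$.
For some $\vartheta_T$ between them,
\[
\big|\bar L_T''(\vartheta_T)\big|\,|\hat\theta_T-\bar\theta_T|=\big|\bar L_T'(\hat\theta_T)-L_T'(\hat\theta_T)\big|\le CH_T/T .
\]
Step 1 now gives both rates.
\end{proof}

\end{document}
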